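# Sequential Sampling Tasks: Which Ones Pay the Iterated Logarithm, and How Much

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential algorithm can estimate an unknown frequency as quickly, up to a constant, as it could verify a correct guess. For the advantage of a classifier it cannot, and a doubly logarithmic factor is lost. We determine this loss for a general class of estimation and selection tasks on a finite example space, described by polynomial inequalities. On instances of complexity at most $n$, the optimal loss is $\Theta((\ln\ln n)^\theta)$ for a rational $\theta\in[0,1]$ that depends on the task. Without a promise on the distribution, $\theta$ is 0 or 1. With a promise, every rational value occurs. For estimating a polynomial in weighted frequencies, $\theta=0$ exactly when the polynomial can be written, up to sign, without subtraction.

**Key words:** Sequential sampling, adaptive sampling, instance optimality, iterated logarithm, semialgebraic sets.

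## 1 Introduction

An algorithm that samples a database sequentially must decide, from the records read so far, whether it needs more. Every such decision is a new chance to stop wrongly. The usual remedy is to divide the error probability $\delta$ among the decisions. Even when they are geometrically spaced, this multiplies the sample size by an iterated logarithm.

Gavaldà and Watanabe [9] turn this remedy into a general recipe and apply it to two tasks on a coin of bias $p$: relative approximation of the *frequency* $p$, and of the *advantage* $p-1/2$. They note that a special algorithm avoids the extra factor for the frequency. For the advantage, the factor is unavoidable. Yet the two targets differ only by a subtraction. Which feature of a task decides whether it pays? Can a task pay only part of the price?

Our results are the following.

1. For the class of tasks defined in Section 3, we determine the best ratio between running time and instance complexity. On instances of complexity at most $n$ it is
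$$\Theta\Big(\ln\tfrac1\delta+\big(\ln\tfrac1\delta\big)^{1-\theta}(\ln\ln n)^\theta\Big)$$
for a rational $\theta\in[0,1]$. One generic algorithm attains this ratio, and the lower bound applies to all algorithms.
2. If every distribution on the examples is allowed, then $\theta\in\{0,1\}$. Under a promise, every rational in $[0,1]$ occurs. For instance, some estimation task has optimal loss $\Theta(\sqrt{\ln\ln n})$.
3. A polynomial in weighted frequencies has $\theta=0$ if and only if it is subtraction-free up to sign.
4. The hypothesis selection problem of [9], with error rates as costs, has $\theta=0$ at each fixed accuracy.

We measure time by the number of examples read. Constants may depend on the task, including the size of its example space.

## 2 Previous Work

Whether the extra factor is needed has been settled for several individual tasks.

**Example 1.** Lipton and Naughton [12] estimate a frequency $\mu$ with $O(\epsilon^{-2}\mu^{-1}\ln(1/\delta))$ examples. Dagum, Karp, Luby and Ross [3] give an instance-optimal algorithm for relative approximation of the mean of any $[0,1]$-valued variable.

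**Example 2.** Domingo, Gavaldà and Watanabe [5] estimate advantages with a doubly logarithmic overhead, and Mnih, Szepesvári and Audibert [13] treat bounded signed variables. The necessity of such a factor goes back to Farrell [8]. Chen and Li [2] give a finer lower bound and observe that finding the sign of a mean has no instance-optimal algorithm.

**Example 3.** The closest work is that of Narayanan, Rozhoň, Tětek and Thorup [14]. They show that additive estimation of a bounded mean has an instance-optimal algorithm, while quantile estimation must lose a doubly logarithmic factor. Unlike ours, their results do not need a finite example space.

**Example 4.** General characterizations are known when the instance is fixed and $\delta\to0$; see Degenne and Serré [4]. The loss studied here disappears in that limit.

We know of no earlier classification of tasks by this loss. We borrow geometric schedules from [5] and the use of disjoint time windows in lower bounds from the line of work [8, 2]. Our measure of complexity is a local Hellinger modulus in the spirit of Donoho and Liu [6].

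## 3 Our Framework and a Generic Algorithm

Examples are drawn independently from an unknown $p$ in the simplex $\Delta$ of distributions on $k\ge2$ *letters*. A *task* consists of a set of instances $(u,p)$ and, for each instance, a nonempty set $V(u,p)$ of valid answers. Here $u$ is a real vector given to the algorithm, such as an accuracy $\epsilon$. The set $P_u$ of distributions allowed with $u$ is the *promise*. The task has *no promise* if $P_u=\Delta$ for every allowed $u$. We usually omit $u$ from the notation.

We assume two things of every task.

(a) The set of instances and the relation $y\in V(u,p)$ are *semialgebraic*, that is, given by Boolean combinations of polynomial inequalities.

(b) There is a constant $h$ such that any subset of $P_u$ with no common valid answer contains at most $h$ distributions that already have none.

Condition (b) holds if there are finitely many answers. By Helly's theorem, it also holds if the answer sets are compact and convex. In particular, $h=2$ for absolute or relative approximation of a number.

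A possibly randomized algorithm $A$ is *$\delta$-correct* if, on every instance, it halts with an invalid answer with probability at most $\delta$. Its running time $T_A(p)$ is the least $t$ such that it halts within $t$ examples with probability at least $1-\delta$. We write $L=\ln(1/\delta)$ and assume throughout that $\delta$ is below a small constant depending on the task.

Define
$$d(p,q)^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad B(p,\rho)=\{q\in P_u:d(p,q)\le\rho\}.$$
Let $r(p)$ be the supremum of the $\rho\in[0,1]$ for which $B(p,\rho)$ has a common valid answer. The triangle inequality gives $|r(p)-r(q)|\le d(p,q)$. The *complexity* of an instance is
$$N(p)=r(p)^{-2}\in[1,\infty].$$
We exclude trivial tasks by assuming that $N$ takes arbitrarily large finite values.

Lemma 1 below shows that an algorithm tailored to $p$ needs time $\Theta(N(p)L)$. The cost of serving all instances at once is measured by
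$$R(n,\delta)=\inf_{A\ \delta\text{-correct}}\ \sup_{(u,p):\,N(p)\le n}\frac{T_A(p)}{N(p)}.$$

**Theorem 1.** *Every task has a rational exponent $\theta\in[0,1]$ such that, uniformly for small $\delta$ and large $n$,*
$$R(n,\delta)=\Theta\big(L+L^{1-\theta}(\ln\ln n)^\theta\big).$$
*The upper bound is attained by an algorithm that is not given $n$. If the task has no promise, then $\theta\in\{0,1\}$.*

**Remark.** When $\theta=0$, the algorithm uses the same confidence level at every check. So for a task with no promise, either $\delta$ need not be divided among the checks at all, or every algorithm loses the full iterated logarithm.

The proof occupies the rest of this section.

### 3.1 The Complexity of an Instance

We use four standard estimates. Let $\hat p$ be the empirical distribution of $t$ examples. Let $E$ be an event determined by $t$ examples and the algorithm's own randomness. Then
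$$\Pr_q[d(\hat p,q)\ge\rho]\le 2k\,e^{-t\rho^2/k},\tag{1}$$
$$|\Pr_s[E]-\Pr_q[E]|\le\sqrt t\;d(s,q).\tag{2}$$
The first is the Chernoff bound in each coordinate, with $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. The second is the Hellinger bound on total variation.

If $s_i\le8q_i$ for all $i$, then $\mathrm{KL}(s\|q)\le\sum_{q_i>0}(s_i-q_i)^2/q_i\le15\,d(s,q)^2$. In that case data processing gives
$$\Pr_s[E]\,\ln\frac1{\Pr_q[E]}\le15\,t\,d(s,q)^2+\ln2.\tag{3}$$
Finally, if $s$ is $p$ conditioned on a set $S$ of letters with $p(S^c)\le1/2$, then
$$s_i\le2p_i,\qquad d(s,p)^2=2\big(1-\sqrt{p(S)}\big)\le2p(S^c).\tag{4}$$

**Lemma 1.** *If $32k\le N(p)<\infty$, the least value of $T_A(p)$ over $\delta$-correct algorithms is $\Theta(N(p)L)$.*

**Proof.** Put $r=r(p)$. For the upper bound, draw $\lceil9kN(p)\ln(4k/\delta)\rceil$ examples. If $d(\hat p,p)\le r/3$, give an answer valid on $B(p,2r/3)$. Otherwise run any $\delta/2$-correct algorithm. Correctness and the time bound follow from (1).

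For the lower bound, let $T=T_A(p)$ and $\rho=2r$. By (b), some $q^1,\dots,q^h\in B(p,\rho)$ have no common answer. Put $q^0=p$. Let $s$ be $p$ conditioned on $\{i:p_i\ge4\rho^2\}$, whose complement has mass at most $4k\rho^2\le1/2$. On this set $q^l_i\ge p_i/4$. By (4), we have $s_i\le8q^l_i$ and $d(s,q^l)=O(\rho)$ for all $i,l$.

Let $E_0$ be the event that $A$ has not halted by time $T$. For $l\ge1$, let $E_l$ be the event that it has halted by then with an answer invalid for $q^l$. These events cover all outcomes, so $\Pr_s[E_l]\ge1/(h+1)$ for some $l$. As $\Pr_{q^l}[E_l]\le\delta$, (3) gives $L/(h+1)\le O(T\rho^2)+\ln2$. $\square$

### 3.2 Decoys and the Exponent

An algorithm is in danger when a hard instance resembles easier ones at many different sample sizes. Let $C>0$, $\eta\ge0$ and $p,q\in P_u$. We call $p$ a *$(C,\eta)$-decoy for $q$ at scale $t\ge1$* if
$$N(p)\le t\le N(q),\qquad t\,d(p,q)^2\le C,\qquad tp_i\le\eta\ \text{ whenever }\ tq_i\le1.\tag{5}$$
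The last condition limits how quickly $p$ can give itself away through a letter that is rare under $q$.

Let $D(q;C,\eta)$ be the set of scales at which $q$ has such a decoy. A *$(C,\eta)$-chain of length $\lambda$* is an interval $[t_0,\lambda t_0]$ contained in $D(q;C,\eta)$ for some instance $(u,q)$. The pair $(C,\eta)$ is *persistent* if it has chains of every length. Increasing $C$ or $\eta$ preserves persistence. Set
$$C^*(\eta)=\inf\{C:(C,\eta)\text{ is persistent}\}.$$
This function is nonincreasing. It is at least 1, because a decoy at the left end of a chain satisfies
$$\sqrt{C/t_0}\ge r(p)-r(q)\ge(1-\lambda^{-1/2})/\sqrt{t_0}.$$

We need three facts about semialgebraic sets [1, 7].

- A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded.
- A positive semialgebraic function of $x$ is asymptotic to $cx^\kappa$ as $x\to\infty$, for some $c>0$ and rational $\kappa$.

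Thus $r$, the family $D$ and the function $C^*$ are semialgebraic.

**Definition of $\theta$.** If $C^*(\eta_0)=\infty$ for some $\eta_0\in(0,1]$, fix such an $\eta_0$ and put $\theta=0$. Otherwise $C^*(\eta)=\Theta(\eta^{-\kappa})$ on $(0,1]$ for a rational $\kappa\ge0$. Then put $\eta_0=1$ and
$$\theta=\frac1{1+\kappa}.$$

If the task is described with rational coefficients, $\theta$ is computable. Indeed, the first alternative, and the second for any given $\kappa$, are decidable first-order sentences.

At fixed accuracy, a coin with a tiny advantage has decoys of advantage $\Theta(t^{-1/2})$. No letter is rare, so $\theta=1$. A coin with a tiny frequency is similarly close to coins of frequency $\Theta(1/t)$, but these violate the last condition in (5) when $\eta$ is small.

**Lemma 2.** *The following hold uniformly over instances $q$ and integers $l\ge0$.*

(i) *If $\theta=0$, then $D(q;2^{l+1},\eta_0)$ contains $O(l+1)$ powers of two.*

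(ii) *If $\theta>0$, then $D(q;C^*(2^{-l})/2,\,2^{-l})$ contains $O(l+1)$ powers of two.*

(iii) *If $\theta>0$, there are $c_1\ge1$ and $\beta>0$ such that, for large $n$ and every $\eta\in[n^{-\beta},1]$, some $(c_1\eta^{-\kappa},\eta)$-chain of length $n^\beta$ lies in $[1,n]$.*

**Proof.** Let $W(C,\eta)$ be the supremum of the lengths of $(C,\eta)$-chains, or 1 if there are none. Each $D(q;C,\eta)$ has boundedly many components, so it contains $O(1+\ln W(C,\eta))$ powers of two. In (i) consider $x\mapsto W(x,\eta_0)$, and in (ii) consider $x\mapsto W(C^*(1/x)/2,1/x)$. Each is finite and semialgebraic, hence polynomially bounded for large $x$. This proves (i) and (ii).

For (iii), choose $c_1$ so that $c_1\eta^{-\kappa}\ge2C^*(\eta/2)$ on $(0,1]$. Let $G(\lambda)$ be the infimum of the $n$ such that, for every $\eta\in[1/\lambda,1]$, the interval $[1,n]$ contains a $(c_1\eta^{-\kappa},\eta)$-chain of length $\lambda$.

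If $\eta'$ is the power of two in $(\eta/2,\eta]$, any $(2C^*(\eta'),\eta')$-chain of length $\lambda$ serves for $\eta$. Such chains exist, and only finitely many $\eta'$ arise for a given $\lambda$. So $G$ is finite. It is also semialgebraic, and therefore $G(\lambda)<\lambda^{1/\beta}$ for some $\beta>0$ and all large $\lambda$. $\square$

### 3.3 An Upper Bound

The algorithm is shown in Figure 1, where $K$ is a large constant. The answer it needs exists because $r(p)\ge\tau_j^{-1/2}$.

> **procedure** GenericSampler
>
> **input** $u,\delta$;
>
> **for** $j=0,1,2,\dots$ **do**
>
> 1. $\tau_j:=2^j$; $\ \eta_j:=\eta_0\,2^{-\lceil\theta\log_2(1+\ln(j+1)/L)\rceil}$; $\ M_j:=KL/\eta_j$;
> 2. draw $t_j:=\lceil16kM_j\tau_j\rceil$ fresh examples, with empirical distribution $\hat p$;
> 3. **if** some $p\in P_u$ has $N(p)\le\tau_j$ and $16\tau_j\,d(\hat p,p)^2\le\eta_j$, **then** output an answer valid on $B(p,\tfrac12\tau_j^{-1/2})$ and stop.

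*Figure 1: The generic algorithm*

Let $q$ be the true distribution, and imagine that the samples of all stages are drawn in advance. Put $Y_j=16\tau_j\,d(\hat p,q)^2$. By (1),
$$\Pr[Y_j\ge y]\le2k\,e^{-yM_j}.\tag{6}$$
Suppose stage $j$ gives an invalid answer using the witness $p$. Then $d(p,q)>\frac12\tau_j^{-1/2}\ge2d(\hat p,p)$, so $d(\hat p,q)\ge d(p,q)/2$. Hence
$$Y_j\ge1\qquad\text{and}\qquad\tau_j\,d(p,q)^2\le Y_j.\tag{7}$$
In Steps 1–3, the implied constants do not depend on $K$.

**Step 1 (The last stage).** Let $J$ be the first stage with $\tau_J\ge N(q)$, or $\infty$ if there is none. If $J<\infty$ and $Y_J<\eta_J$, then $q$ is a possible witness, so stage $J$ stops. By (7) its answer is valid. This fails with probability at most $2ke^{-KL}$. It remains to bound the errors at stages $j<J$.

**Step 2 (A rare letter appears).** Fix a letter $i$ and a stage with $\tau_jq_i\le1$. The probability that the stage both sees $i$ and errs is at most
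$$\min\{t_jq_i,\ 2ke^{-M_j}\}\le\sqrt{2k\,t_jq_i\,e^{-M_j}}=O\big(\sqrt{\tau_jq_i}\;e^{-KL/4}\big).$$
The sum over these stages is geometric. Summing also over $i$ gives $O(e^{-KL/4})$.

**Step 3 (No rare letter appears).** Suppose stage $j<J$ errs and sees no letter with $\tau_jq_i\le1$. For each such letter, $\tau_jp_i\le\tau_j\,d(\hat p,p)^2\le\eta_j$. By (7), the witness is a $(Y_j,\eta_j)$-decoy for $q$ at scale $\tau_j$.

First let $\theta=0$. An error with $2^l\le Y_j<2^{l+1}$ is possible at only $O(l+1)$ stages, by Lemma 2(i). By (6), the total probability is at most
$$\sum_{l\ge0}O(l+1)\,e^{-2^lKL}=O(e^{-KL}).\tag{8}$$

Now let $\theta>0$. An error with $\eta_j=2^{-l}$ and $Y_j\le C^*(\eta_j)/2$ is possible at only $O(l+1)$ stages, by Lemma 2(ii). It requires $Y_j\ge1$, and $M_j=2^lKL$, so (8) bounds these errors too. For the others, note that $\eta_j^{-(1+\kappa)}\ge1+\ln(j+1)/L$. Thus, for some constant $c>0$,
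$$\Pr[Y_j>C^*(\eta_j)/2]\le2k\exp\big(-cKL\,\eta_j^{-(1+\kappa)}\big)\le2k\,e^{-cKL}(j+1)^{-cK}.$$
These terms sum to $O(e^{-cKL})$ when $cK\ge2$.

**Step 4 (Conclusion).** For large $K$, the bounds above total at most $\delta$. So the algorithm is $\delta$-correct, and if $J<\infty$ it stops by stage $J$ with probability at least $1-\delta$. Since $\tau_J<2N(q)$, it has then read
$$O(M_J\tau_J)=O\Big(N(q)\big(L+L^{1-\theta}(\ln(J+2))^\theta\big)\Big)$$
examples. As $J\le1+\log_2N(q)$, this proves the upper bound.

### 3.4 A Lower Bound

Put $\Lambda=\ln\ln n$. Lemma 1 gives $R(n,\delta)=\Omega(L)$, which suffices if $\theta=0$ or $L\ge\Lambda$.

Assume then that $\theta>0$ and $L<\Lambda$. Let a $\delta$-correct algorithm satisfy $T_A(p)\le RN(p)$ whenever $N(p)\le n$. We must show $R=\Omega(L^{1-\theta}\Lambda^\theta)$. Increasing $R$ by a constant factor, we may assume $R\ge L$. We may also assume $R\le\Lambda$, since otherwise we are done. Set
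$$\eta=\frac L{4kR},\qquad C=c_1\eta^{-\kappa},\qquad M=(32h)^2C.$$
As $\eta\ge1/(4k\Lambda)$, Lemma 2(iii) provides an instance $q$ with a $(C,\eta)$-chain $[t_0,n^\beta t_0]\subseteq[1,n]$.

Consider a scale $t\ge4$ in this chain such that no letter has $1<tq_i<C$. Let $p$ be a decoy at that scale, and let $s$ be $p$ conditioned on $S=\{i:tq_i>1\}$. The distribution $s$ may violate the promise, but we can still run $A$ on it.

We have $p(S^c)\le k\eta/t\le1/(4t)$. For $i\in S$ we have $\sqrt{p_i}\le\sqrt{q_i}+\sqrt{C/t}\le2\sqrt{q_i}$. So (4) gives
$$s_i\le8q_i\ \text{ for all }i,\qquad d(s,q)\le2\sqrt{C/t}.\tag{9}$$

*Under $s$, the algorithm seldom stops late.* Under $p$, the first $\lfloor Rt\rfloor$ examples all lie in $S$ with probability at least $e^{-2k\eta R}=\sqrt\delta$. Given this event, they are independent with law $s$. Since $T_A(p)\le Rt$, the probability under $s$ of not halting by time $Rt$ is at most $\delta/\sqrt\delta\le1/4$.

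*Under $s$, it seldom stops early.* Since $r(q)\le t^{-1/2}$, some $q^1,\dots,q^h\in B(q,2t^{-1/2})$ have no common answer. Each is within $4\sqrt{C/t}$ of $s$, and every output is invalid for one of them. By (2), the probability under $s$ of halting by time $t/M$ is at most $h(\delta+4\sqrt{C/M})\le1/4$.

Let $E_t$ be the event that the halting time lies in $(t/M,\,Rt]$. We have shown that $\Pr_s[E_t]\ge1/2$. From (3) and (9),
$$\Pr_q[E_t]\ge\tfrac14e^{-120RC}.$$

Now take $t=t_0(MR)^j$ for $1\le j\le m$, where $m=\lfloor\beta\ln n/\ln(MR)\rfloor$. The events $E_t$ are disjoint. Since $MR>C$, each letter disqualifies at most one of these scales. Hence
$$(m-k)\,e^{-120RC}\le4.$$
As $MR=O(\Lambda^{1+\kappa})$, we have $\ln(m-k)=(1-o(1))\Lambda$, and so $RC=\Omega(\Lambda)$. Substituting $C=O((R/L)^\kappa)$ gives $R^{1+\kappa}=\Omega(L^\kappa\Lambda)$, as required.

### 3.5 Tasks with No Promise

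If some pair $(C,0)$ is persistent, then $C^*$ is bounded and $\theta=1$. We show that, with no promise, such a pair exists whenever $\theta>0$.

Choose $C\ge1$ with $(C,1/(8k))$ persistent. Let $p$ be a corresponding decoy for $q$ at a scale $t\le N(q)/4$. Let $s$ be $p$ conditioned on $\{i:tq_i>1\}$. This time $s$ is itself an instance.

By (4), $d(s,p)\le\frac12t^{-1/2}$. Therefore $N(s)\le4t$ and $4t\,d(s,q)^2\le9C$, which makes $s$ a $(9C,0)$-decoy at scale $4t$. Each chain of length $\lambda\ge4$ thus yields a $(9C,0)$-chain of length $\lambda/4$. This completes the proof of Theorem 1. $\square$

To compute exponents, we will use the following consequence of persistence.

**Lemma 3.** *If $(C,\eta)$ is persistent, there is a sequence of tuples $(u,q,p,t)$, with $p$ a $(C,\eta)$-decoy for $q$ at scale $t$, along which*
$$t\to\infty,\qquad t/N(q)\to0,\qquad\text{each }tq_i\text{ tends to }0\text{ or }\infty.$$
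*Moreover, there are numbers $\omega\to0$ such that $B(q,\omega/\sqrt t)$ has no common answer.*

**Proof.** The points $1/q_i$ cut a chain into at most $k+1$ pieces. On a logarithmic scale, let $t$ be the midpoint of the longest piece. Let the chain length tend to infinity and pass to a subsequence. Finally, take any $\omega\to0$ with $\omega>\sqrt t\,r(q)$. $\square$

We call this a *deep sequence*. If $\eta=0$, then by (5) it eventually satisfies
$$p_i\le4q_i\quad\text{for all }i.\tag{10}$$

## 4 Case Study (1): Polynomial Targets

Let $f(x)=\sum_{\alpha\in\mathcal A}c_\alpha x^\alpha$ be a nonconstant homogeneous polynomial in $k$ variables, with all $c_\alpha\ne0$. In *weighted estimation of $f$*, the input is $\epsilon\in(0,1/2]$ and a vector $a\in(0,\infty)^k$. The weights may represent misclassification costs or corrections for a known sampling bias. There is no promise. The target is
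$$\mu=f_a(p)=f(a_1p_1,\dots,a_kp_k),$$
and an answer $y$ is valid if $|y-\mu|\le\epsilon|\mu|$. In *unweighted* estimation, all $a_i$ equal 1 and we assume that $f$ is not constant on $\Delta$.

A polynomial is *subtraction-free* if it is a quotient of polynomials with nonnegative coefficients.

**Theorem 2.** *Weighted estimation of $f$ has $\theta=0$ if $f$ or $-f$ is subtraction-free, and $\theta=1$ otherwise. Unweighted estimation has $\theta=0$ in the first case, and has $\theta=1$ whenever $f$ has a zero in the relative interior of $\Delta$.*

**Remark.** The frequency $x_1$ and the Gini index $\sum_{i\ne j}x_ix_j$ have $\theta=0$. So does $x_1^2-x_1x_2+x_2^2=(x_1^3+x_2^3)/(x_1+x_2)$. The advantage $(x_1-x_2)/2$ and the covariance $x_{11}x_{00}-x_{10}x_{01}$ of two Boolean attributes have $\theta=1$.

The algebraic ingredient is a form of a theorem of Handelman [11]. We include a derivation.

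**Lemma 4.** *One of $\pm f$ is subtraction-free if and only if, for some $c>0$,*
$$|f(x)|\ge c\sum_{\alpha\in\mathcal A}x^\alpha\qquad\text{for all }x\in(0,\infty)^k.\tag{11}$$

**Proof.** Let $m_g(x)$ be the largest of the monomials $x^\alpha$ occurring in $g$. Newton polytopes add under multiplication, so $m_{gg'}=m_gm_{g'}$. Suppose $\pm f=g_1/g_2$ with nonnegative coefficients. Then $g_i=\Theta(m_{g_i})$, so $|f|=\Theta(m_f)$, which gives (11).

Conversely, under (11) the sign of $f$ is constant, say positive. Let $Z$ be the closure of the set of vectors $(x^\alpha)_{\alpha\in\mathcal A}$ with $x>0$, normalized to sum 1. Let $b_1,\dots,b_s$ be homogeneous generators of the ideal of relations among these monomials. By [10, Theorem 3.2], $Z$ is exactly the common zero set of the $b_j$ in the simplex.

Put $\ell(y)=\sum c_\alpha y_\alpha$ and $\sigma(y)=\sum y_\alpha$. Then $\ell>0$ on $Z$. Fix an integer $e\ge1$ bounding the degrees of the $b_j$. By compactness, for large $\gamma$ the form
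$$Q=\sigma^{2e-1}\ell+\gamma\sum_j\sigma^{2e-2\deg b_j}\,b_j^2$$
is positive on the whole simplex. Pólya's theorem [15] says that such a form, multiplied by a high power of $\sigma$, has nonnegative coefficients. Substituting $y_\alpha=x^\alpha$ kills the $b_j$. So $f$ times a power of $\sum_\alpha x^\alpha$ has nonnegative coefficients. $\square$

### 4.1 An Upper Bound

**Lemma 5.** *For any $f$, weighted or not, every deep sequence satisfies $f_a(q)/f_a(p)\to0$.*

**Proof.** Splitting the sequence and relabeling letters, assume $q_k\ge1/k$. For $v\in\mathbb R^{k-1}$ let
$$\pi(v)=(v_1^2,\dots,v_{k-1}^2,\,1-|v|^2),$$
and write $v_q=(\sqrt{q_1},\dots,\sqrt{q_{k-1}})$. We always have $|v_q-v_{q'}|\le d(q,q')$. In the other direction, $d(\pi(v),\pi(v'))=O(|v-v'|)$ on the ball $|v|^2\le1-1/(2k)$.

The polynomial $F(z)=f_a(\pi(v_q+z/\sqrt t))$ has degree at most $2\deg f$. The decoy $p$ corresponds to a point $z_p$ with $|z_p|\le\sqrt C$. For a small constant $c$ and large $t$, the ball $|z-z_p|\le c$ maps into $B(p,\frac12t^{-1/2})$, which has a common answer. As $\epsilon\le1/2$, on that ball
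$$|F(z)-f_a(p)|\le4\epsilon|f_a(p)|.$$
In particular $f_a(p)\ne0$, because $F$ is not identically zero.

All norms on polynomials of bounded degree are equivalent. Hence $F$ has Lipschitz constant $O(\epsilon|f_a(p)|)$ on the unit ball, with an implied constant depending only on $C$, $k$ and $\deg f$. For every $q'\in B(q,\omega/\sqrt t)$, therefore,
$$|f_a(q')-f_a(q)|=O(\omega\epsilon|f_a(p)|).$$
The number $f_a(q)$ is an invalid answer for some such $q'$, so for that $q'$ the left side exceeds $\epsilon|f_a(q')|$. It follows that $|f_a(q')|$, and then also $|f_a(q)|$, is $O(\omega|f_a(p)|)$. $\square$

Suppose that (11) holds and $\theta>0$. By Section 3.5 there is a deep sequence with $\eta=0$. Inequality (11) extends to the closed orthant by continuity. Together with (10), it gives $|f_a(p)|=O(|f_a(q)|)$ uniformly in $a$. This contradicts Lemma 5, so $\theta=0$.

### 4.2 A Lower Bound

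Suppose that (11) fails. Choose a sequence of weights $a$ along which $\gamma_af(a)\to0$, where $\gamma_a=1/\sum_\alpha a^\alpha$. On a subsequence, $\gamma_af_a$ converges coefficientwise to a nonzero homogeneous polynomial $g$. By homogeneity, $g$ vanishes at the uniform distribution $q$. For the unweighted statement, take instead $g=f$ and $\gamma_a=1$, and let $q$ be the given interior zero.

For $z$ with $\sum z_i=0$, write $g(q+z)=g_e(z)+O(|z|^{e+1})$, where $g_e\ne0$ is homogeneous of degree $e\ge1$. Fix $z_0$ with $g_e(z_0)\ne0$, and put $p_\sigma=q+\sigma z_0$. Near $q$, the metric $d$ is comparable to Euclidean distance. So there are small $c,\sigma_0>0$ such that
$$0.9\le\frac{g(p')}{\sigma^eg_e(z_0)}\le1.1\qquad\text{for }0<\sigma\le\sigma_0,\ \ p'\in B(p_\sigma,c\sigma).$$

Fix $\lambda>1$ and take $\epsilon=1/2$. Far along the sequence, the same ratio with $\gamma_af_a$ in place of $g$ lies in $[0.8,1.2]$ for all $\sigma\in[\sigma_0/\sqrt\lambda,\sigma_0]$. For these $\sigma$ we obtain $N(p_\sigma)\le(c\sigma)^{-2}$.

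On the other hand, $f_a(q)/f_a(p_\sigma)\to0$ for each fixed $\sigma$. So $q$ and $p_\sigma$ eventually have no common answer, and $N(q)\to\infty$.

At scale $t=(c\sigma)^{-2}$ we have $t\,d(p_\sigma,q)^2=O(1)$. Also $tq_i>1$ for all $i$ if $\sigma_0$ is small. Thus there is a $(C,0)$-chain of length $\lambda$, with $C$ independent of $\lambda$. Hence $\theta=1$, and Theorem 2 is proved. $\square$

The weights are needed for the equivalence. The target $f(p)=(p_1-p_2)^4+p_3$ on three letters fails (11) after homogenization, yet its unweighted exponent is 0. Indeed, $N(p)\le t$ forces $f(p)=\Omega(1/t)$, because $B(p,\frac12t^{-1/2})$ contains a distribution with third coordinate $\Omega(1/t)$. On a deep sequence with $\eta=0$, (5) and (10) give $f(p)\le8f(q)+O(t^{-2})$. This contradicts Lemma 5.

## 5 Case Study (2): Advantage Estimation with Side Information

A promise can offer two ways to learn the order of magnitude of an advantage: through another advantage, or through a frequency. Balancing their costs produces fractional exponents.

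Fix a rational $b>2$. For parameters $0<x,z\le1/10$ and $xz\le y\le2xz$, put $w=x^bz^2$ and $\nu=1-x-w$. The promise is that the distribution on six letters has the form
$$\Big(\nu(\tfrac14+y),\ \nu(\tfrac14-y),\ \nu(\tfrac14+z),\ \nu(\tfrac14-z),\ x,\ w\Big).$$
All three parameters are unknown. The task is to estimate $y$ with relative error $1/10$.

**Theorem 3.** *This task has $\theta=1-2/b$. Hence every rational in $[0,1]$ is the exponent of an estimation task.*

**Remark.** Informally, it suffices to learn $x$ and $z$ up to constant factors. Learning $z$ as an advantage costs about $x^2\ln\ln n$, in units of $y^{-2}$. Learning it from the frequency $w$ costs about $Lx^{2-b}$. The smaller cost is largest when $x^b\approx L/\ln\ln n$.

**Proof.** The square roots of the six probabilities are Lipschitz functions of $(\sqrt x,y,z)$, and conversely. So for instances $p=(x,y,z)$ and $q=(x',y',z')$,
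$$d(p,q)=\Theta\big(|\sqrt x-\sqrt{x'}|+|y-y'|+|z-z'|\big).$$
The answer $y$ is valid on a ball of radius $\Omega(y)$ around $p$. The instances $(x,xz,z)$ and $(x,2xz,z)$ lie within $O(y)$ of $p$ and have no common answer. Therefore $N(p)=\Theta(y^{-2})$. We now bound $C^*$ from both sides.

### 5.1 An Upper Bound on the Exponent

Let $(C,\eta)$ be persistent with $\eta>0$, and take a deep sequence. Along it, $ty^2=\Omega(1)$ and $ty'^2\to0$.

Since $x\ge y$, we have $tx\to\infty$. Together with $|\sqrt x-\sqrt{x'}|\le\sqrt{C/t}$, this gives $x'/x\to1$, and hence $z'/z\to0$. Thus, eventually,
$$C\ge t\,d(p,q)^2=\Omega(tz^2)=\Omega(x^{-2}).$$
Also $tw'\le ty'^2\to0$, so the last condition of (5) applies to the sixth letter:
$$\eta\ge tw=tx^bz^2=\Omega(x^{b-2}).$$
The constants here do not depend on $C$ or $\eta$. Eliminating $x$ gives $C^*(\eta)=\Omega(\eta^{-2/(b-2)})$.

### 5.2 A Lower Bound on the Exponent

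Choose a constant $c$ such that $y=c/\sqrt t$ implies $N(p)\le t$. Given $\eta\in(0,1]$, choose $x=\Theta(\eta^{1/(b-2)})$ with $x\le1/10$ and $c^2x^{b-2}\le\eta$. Put
$$q=(x,xz',z'),\qquad p=(x,xz,z),\qquad z=\frac c{x\sqrt t}.$$
There is a $t_0$, independent of $z'$, such that $t\ge t_0$ ensures $z\le1/10$ and $tq_i>1$ for the first five letters.

For $t_0\le t\le N(q)$ we have $z'=O(z)$, and so $t\,d(p,q)^2=O(x^{-2})$. Moreover $tw=c^2x^{b-2}\le\eta$. Thus $p$ is an $(O(x^{-2}),\eta)$-decoy at scale $t$. Letting $z'\to0$ gives chains of every length, so $C^*(\eta)=O(\eta^{-2/(b-2)})$.

We conclude that $\kappa=2/(b-2)$ and $\theta=1-2/b$. The values 0 and 1 are supplied by Theorem 2. $\square$

## 6 An Application: The Hypothesis Selection Problem

Fix $H\ge2$ classifiers. Each example is a letter in $\{0,1\}^H$ recording which of them err, and there is no promise. Let $\mu^{(i)}$ be the error rate of classifier $i$. As in [9], the answer $i$ is valid if $\mu^{(i)}\le(1+\epsilon)\min_j\mu^{(j)}$.

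Comparing two error rates looks like a subtraction. At fixed accuracy, however, it does not cost an iterated logarithm.

**Theorem 4.** *For fixed $H$ and $\epsilon>0$, hypothesis selection has $\theta=0$. If $\epsilon\in(0,1]$ is part of the input, then $\theta=1$.*

**Proof.** Fix $\epsilon$ and suppose that $\theta>0$. Take a deep sequence with $\eta=0$, and let $S$ be the set of letters with $tq_l\to\infty$. Eventually the decoy $p$ has support exactly $S$.

The ball $U=B(q,\omega/\sqrt t)$ has no common answer. Uniformly over $q'\in U$, we have $q'_l/q_l\to1$ for $l\in S$, and $tq'_l\to0$ for $l\notin S$. Call a classifier *clean* if it errs on no letter of $S$.

If no classifier is clean, every error rate varies by a factor $1+o(1)$ over $U$. The best classifier at $q$ is then valid throughout $U$, a contradiction.

So some classifier is clean, and it has error rate 0 under $p$. Let $i$ be valid throughout $B(p,\frac12t^{-1/2})$. Then $i$ is clean too. Choose $q'\in U$ at which $i$ is invalid. Under $q'$, clean classifiers have error rate $o(1/t)$, while the others have error rate much larger than $1/t$. Hence $i$ is beaten at $q'$, by a factor greater than $1+\epsilon$, by a clean classifier.

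Let $p'$ agree with $q'$ outside $S$ and be proportional to $p$ on $S$. Clean classifiers have the same error rates under $p'$ and $q'$, so $i$ is invalid at $p'$. But (4) gives $d(p,p')^2\le2q'(S^c)=o(1/t)$, contradicting the choice of $i$. Thus $\theta=0$.

Now let $\epsilon$ vary, and let $q$ be uniform. For small $\epsilon$, any classifier can be made invalid by moving a distance $O(\epsilon)$ from $q$. So $N(q)\to\infty$ as $\epsilon\to0$.

Let $p_\sigma$ have independent errors, with rate $1/2-\sigma$ for the first classifier and $1/2$ for the rest. For small $\sigma$ we have $d(p_\sigma,q)=O(\sigma)$ and $N(p_\sigma)=O(\sigma^{-2})$, uniformly in $\epsilon$. No letter is rare under $q$ at scales above $2^H$. These decoys give $(O(1),0)$-chains of every length, so $\theta=1$. $\square$
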